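# Crosshatch: Memory-optimal Adaptive Regularization with Coupled Frequent Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketchy Shampoo saves memory by sketching the left and right gradient covariances separately, and its regret bound pays for all the mass that escapes *either* sketch. We ask how much of this payment the memory budget actually forces. The answer is the mass that escapes *both*: the gradient energy $\tau_k$ that remains after the best $k$ row directions and $k$ column directions are removed together. We describe a coupled Frequent Directions sketch that shrinks by division instead of subtraction. For online convex optimization over $n\times n$ matrices of bounded operator norm, it gives a deterministic method with $\tilde O(nk)$ bits of accumulators and regret $O(\Gamma+\sqrt{n\tau_k}+1)$, where $\Gamma$ is the optimal regret with unlimited memory. We also prove a matching lower bound for every gradient covariance, up to constant-factor padding of the dimensions and logarithmic factors in memory. It applies to any algorithm that plays from the gradient sum and a bounded number of further bits.

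## 1 Introduction

Shampoo [1] preconditions an $m\times n$ weight matrix using the two marginal covariances $L_T=\sum_tG_tG_t^\top$ and $R_T=\sum_tG_t^\top G_t$ of its gradients. These can take more space than the weights. Feinberg, Chen, Sun, Anil and Hazan [2] replace each by a Frequent Directions (FD) sketch [3], so that the accumulators are sublinear in the number of parameters. Their regret bound degrades with the spectral tail of $L_T$ and, separately, with that of $R_T$.

The two sketches never communicate. Consider a gradient $uv^\top$ in which $u$ is a frequent direction and $v$ is new. The left sketch already accounts for it, but the right sketch records it as escaped mass. A stream that mixes such gradients with their transposes has two heavy marginal tails, although one direction on each side covers all of it. Which part of the gradient covariance must a sublinear-memory optimizer really pay for? We answer this on the operator-norm ball, the usual domain for the analysis of matrix preconditioners [4, 5, 6].

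- We introduce a **coupled FD sketch**, in which each side records only what the other has not absorbed. Its error is controlled by the joint tail $\tau_k$ (Sec. 4.1).
- Running it at logarithmically many scales gives a **sublinear-memory method that competes with the best full-matrix preconditioner in hindsight**, up to a constant factor and an additive $O(\sqrt{n\tau_k}+1)$ (Sec. 4.2).
- We show that **the additive term is necessary for each individual covariance** (Sec. 4.3). The price of memory is therefore not a function of $L_T$ and $R_T$. For Kronecker-product covariances, the two escaped fractions multiply (Sec. 5).

## 2 Setting and Definitions

**Regret.** Let $m\ge n\ge3$ and $\mathcal K=\{X\in\mathbb R^{m\times n}:\|X\|_{op}\le1\}$. In round $t\le T$ the learner plays $X_t\in\mathcal K$ and receives a subgradient $G_t$ of a convex loss, with $\|G_t\|_F\le1$. Write $S_t=\sum_{s\le t}G_s$, and let $\|\cdot\|_*$ be the nuclear norm. We study
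$$\mathrm{Regret}_T=\sum_{t=1}^T\langle G_t,X_t\rangle+\|S_T\|_*,$$
which equals the regret for linear losses and bounds it for convex ones. The full gradient covariance is $\Sigma=\sum_t\mathrm{vec}(G_t)\mathrm{vec}(G_t)^\top$, with row-major vectorization.

**The unlimited-memory benchmark.** For a sequence of matrices, put $\|G\|_{row}=\operatorname{tr}(\sum_tG_tG_t^\top)^{1/2}$ and $\|G\|_{col}=\operatorname{tr}(\sum_tG_t^\top G_t)^{1/2}$. Both are norms. Define
$$\Gamma=\min_{G_t=G_t^r+G_t^c}\|G^r\|_{row}+\|G^c\|_{col}.$$
Then $\sqrt{\operatorname{tr}\Sigma}\le\Gamma\le\min(\operatorname{tr}L_T^{1/2},\operatorname{tr}R_T^{1/2})$. For independent uniform signs $\epsilon_t$, the noncommutative Khintchine inequality of Lust-Piquard and Pisier [7], with the constant of Haagerup and Musat [8], states that
$$\Gamma/\sqrt3\ \le\ \mathbb E\Big\|\sum_t\epsilon_tG_t\Big\|_*\ \le\ \Gamma. \tag{1}$$
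The middle term is the expected regret of every algorithm when the gradients are given random signs. By Cauchy–Schwarz it is at most $\max_{X\in\mathcal K}\|X\|_H\,(\sum_t\|G_t\|^2_{H^{-1}})^{1/2}$ for every $mn\times mn$ matrix $H\succ0$. So a regret of $O(\Gamma)$ matches the bound of the best full-matrix preconditioner in hindsight.

**The joint tail.** FD with $O(k)$ directions has error governed by the marginal tail $\sum_{i>k}\lambda_i(L_T)$ [3]. For $1\le k\le n$ we use instead
$$\tau_k=\min_{P,Q}\sum_{t=1}^T\|(I-P)G_t(I-Q)\|_F^2=\min_{P,Q}\big\langle\Sigma,(I-P)\otimes(I-Q)\big\rangle,$$
where $P,Q$ range over orthogonal projections of rank at most $k$. It is at most the smaller of the two marginal tails.

**Memory.** As in [2], we count accumulators and do not charge for one parameter-sized buffer. A freely writable real buffer could hide any amount of information, so a lower bound must specify what it holds. We take it to hold the gradient sum, as in dual averaging.

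An *$M$-bit algorithm* plays $X_t=F_t(S_{t-1},\sigma_{t-1},\omega)\in\mathcal K$. Here $\omega$ is a random seed, $F_t$ is any measurable map, and $\sigma_{t-1}\in\{0,1\}^M$ is any measurable function of $\omega$ and the past gradients. The seed, the exact sum $S_{t-1}$ and all computation are free.

## 3 Related Work

### 3.1 Sketching-based Approaches

| Reference | Regret, up to constants | Accumulators |
|---|---|---|
| One-sided Shampoo [4, 5], FAML [6] | $\operatorname{tr}L_T^{1/2}$ | $m^2$ |
| S-Shampoo [2] | $\sqrt r\,D\,(\operatorname{tr}L_T^{1/4}+m\rho_L^{1/4})(\operatorname{tr}R_T^{1/4}+n\rho_R^{1/4})$ | $(m+n)k$ |
| S-ASGO, mirror descent [9] | $\operatorname{tr}L_T^{1/2}+m\sqrt{\rho_L}$ | $mk$ |
| This paper | $\Gamma+\sqrt{n\tau_k}$ | $(m+n)k\log(nT)$ |

*Table 1: Adaptive methods for a matrix parameter, omitting lower-order terms. Here $\rho_L,\rho_R$ are the escaped masses of FD sketches of $L_T,R_T$, $r$ bounds the gradient rank, and $D$ is a Frobenius distance to the comparator.*

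FD entered second-order online learning through Luo et al. [10]. Closest to our work are [2] and Yang, Wan, Wang and Zhang [9]. The latter also give primal–dual variants that remove the factors $m,n$ in front of the escaped masses, with the size of the comparator absorbed into the constant. The matrix bounds in both papers are stated through the marginals and their separate sketches. The marginals do not determine $\tau_k$, even when $\Gamma$ is known up to a constant.

**Observation 1.** *Let $3k+1\le n/3$. There are two gradient sequences with the same $L_T$, the same $R_T$, and $k\le\Gamma\le5k$, such that $\tau_1=0$ for the first and $\tau_k\ge k$ for the second.*

*Proof.* See Sec. A.1. ∎

### 3.2 Shampoo and Coupled Factors

Weighting each marginal by the inverse of the other is the flip-flop step for matrix-normal estimation [11]. It underlies KL-Shampoo [12] and its low-rank versions [13, 14]. We borrow this insertion rule. What we add is the multiplicative shrinkage and a worst-case analysis in terms of $\tau_k$.

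Kronecker-sum preconditioners appear in CASPR [15]. Our regret potential is a two-sided form of the regularized smoothing in [6]. Foster, Rakhlin and Sridharan [16] studied the middle term of (1) as a regret benchmark, with bounds that depend on the UMD constant of the norm.

### 3.3 Memory Lower Bounds

FD is space-optimal for approximating a covariance in the worst case [3]. This does not bound regret, since a learner need not approximate any covariance. Marsden et al. [17] bound the total memory needed for query-efficient convex optimization. Our bound concerns memory below the number of parameters, and it holds covariance by covariance. One ingredient, Lemma 7, is a quantitative relative of Flanders' theorem on spaces of low-rank matrices [18]. Its proof uses the idea of operator scaling [19].

## 4 Algorithms and Main Theorems

In this section we give the sketch (Sec. 4.1), the optimizer built from it (Sec. 4.2), and the lower bound (Sec. 4.3).

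### 4.1 Coupled FD

The state is a pair $A\succeq I_m$, $B\succeq I_n$, each equal to the identity plus a matrix of rank less than $\ell$. A gradient reaches $A$ only after damping by $B$, and conversely. Below, $\max(\cdot,I)$ raises all eigenvalues smaller than $1$ to $1$, and $\lambda_\ell$ is taken to be $1$ if $\ell$ exceeds the dimension.

> **Algorithm 1: Coupled Frequent Directions Update (`CFD-update`)**
>
> 1. Input: state $(A,B)$, matrix $G$.
> 2. Insert: $A^+=A+GB^{-1}G^\top$ and $B^+=B+G^\top A^{-1}G$.
> 3. Set $c=\log\det A^+-\log\det A$, which also equals $\log\det B^+-\log\det B$.
> 4. Shrink: $A'=\max\big(A^+/\lambda_\ell(A^+),I\big)$ and $B'=\max\big(B^+/\lambda_\ell(B^+),I\big)$.
> 5. Output $c$ and $(A',B')$.

The charge $c$ measures how much of $G$ was new to both sides. It takes over the role of FD's escaped mass.

**Lemma 2.** *Run Alg. 1 from $(I,I)$ on any matrices $G_1,\dots,G_T$. Let $G_t=G_t'+G_t''+E_t$ be any decomposition in which $L'=\sum_tG'_tG_t'^\top$ and $R''=\sum_tG_t''^\top G''_t$ have rank at most $\ell/4$. Then*
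$$\sum_{t=1}^Tc_t\le2\log\det(I+3L')+2\log\det(I+3R'')+6\sum_{t=1}^T\|E_t\|_F^2 .$$

*Proof.* See Sec. A.2. ∎

The sketch thus competes with every way, chosen in hindsight, of dividing the gradients between its two sides. The lemma places no restriction on the row spaces of $G'_t$ or the column spaces of $G''_t$.

### 4.2 Coupled FD for Shampoo

We run one sketch for each scale $\theta_j=2^j/n$, $1\le j\le J=\lceil\log_2(n\sqrt T)\rceil$. Once the total charge at some scale exceeds $n$, that scale and all lower ones are replaced by a multiple of the identity. The index $a$ records the largest replaced scale, and $\theta_0=1/n$.

> **Algorithm 2: `Crosshatch`**
>
> 1. Input: rank $k$, horizon $T$. Set $\ell=8k$, $a=0$, $X_1=0$. For $1\le j\le J$ set $(A_j,B_j)=(I,I)$ and $C_j=0$.
> 2. For $t=1,\dots,T$:
>    - Play $X_t$ and receive $G_t$.
>    - For each $j>a$, apply `CFD-update` to $(A_j,B_j)$ with input $G_t/\theta_j$, and add its charge $c_t^j$ to $C_j$.
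>    - If some $j>a$ has $C_j>n$, set $a$ to the largest such $j$.
>    - For $j>a$, let $\hat A_j=I+\sum_{i\ge j}(A_i-I)$ and $\hat B_j=I+\sum_{i\ge j}(B_i-I)$.
>    - Let $\tilde L_t=\sum_{j>a}\theta_j(I-\hat A_j^{-1})$ and $\tilde R_t=\theta_aI+\sum_{j>a}\theta_j(I-\hat B_j^{-1})$.
>    - Set $X_{t+1}=\arg\min_{X\in\mathcal K}\ \langle S_t,X\rangle+\frac12\langle X,\tilde L_tX+X\tilde R_t\rangle$.

**Theorem 3.** *Alg. 2 keeps $O((m+n)k\log(nT))$ numbers besides $S_t$, and on every gradient sequence*
$$\mathrm{Regret}_T(\texttt{Crosshatch})\le600\,\Gamma+135\sqrt{n\tau_k}+3 .$$
*With rounded accumulators, it is an $O(mk\log^2(mT))$-bit algorithm with regret $O(\Gamma+\sqrt{n\tau_k}+1)$.*

*Proof.* See Sec. A.3. ∎

The algorithm is deterministic, so the gradients may be chosen adaptively.

### 4.3 A Lower Bound for Every Covariance

Fix any sequence $G_1,\dots,G_T$ with covariance $\Sigma$. We tell the learner $\Sigma$ and hide only its orientation. Let $\mathcal G(\Sigma)$ be the set of gradient sequences of length $8n^4T$ whose covariance is at most
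$$(O\otimes O')\,\Sigma\,(O\otimes O')^\top+\Xi$$
in the semidefinite order, for some orthogonal $O,O'$ and some $\Xi\succeq0$ with $\operatorname{tr}\Xi\le1/n$. Let $\mathsf R_M(\Sigma)$ be the infimum, over $M$-bit algorithms, of the worst expected regret on $\mathcal G(\Sigma)$.

Call $\Sigma$ *padded* if all $G_t$ vanish outside the top-left $\lfloor m/3\rfloor\times\lfloor n/3\rfloor$ block. Every sequence becomes padded when both dimensions are tripled, and this changes neither $\Gamma$ nor $\tau_k$.

**Theorem 4.** *If $\Sigma$ is padded and $M\le10^{-7}nk/\lceil\log_2n\rceil$, then*
$$\mathsf R_M(\Sigma)\ge\max\Big(\Gamma/\sqrt3,\ \sqrt{n\tau_k}/1700\Big).$$

*Proof.* See Sec. A.4. ∎

The adversary alternates two moves. It plays the given gradients with random signs, which creates singular values of $S_t$. It then slowly rotates groups of singular vectors into unused coordinates, which frees the original coordinates to create more. A slow rotation adds almost nothing to the covariance. To profit from rotating $q$ vectors at once, the learner needs order $nq$ bits about where they are heading.

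**Corollary 5.** *There are absolute constants $c,C>0$ such that, for every padded $\Sigma$ and every $1\le k\le n$,*
$$\mathsf R_M(\Sigma)\le C\big(\Gamma+\sqrt{n\tau_k}+1\big)\quad\text{if }M\ge Cmk\log^2(mT),$$
$$\mathsf R_M(\Sigma)\ge c\big(\Gamma+\sqrt{n\tau_k}\big)\quad\text{if }M\le cnk/\log n .$$
*The upper bound is attained by Alg. 2 without knowledge of $\Sigma$.*

*Proof.* See Sec. A.5. ∎

## 5 Examples

**Kronecker-product covariance.** Suppose that $\Sigma=L_T\otimes R_T/\operatorname{tr}\Sigma$, as Kronecker-factored methods assume. Let $\varepsilon_L$ and $\varepsilon_R$ be the fractions of the traces of $L_T$ and $R_T$ that lie outside their top $k$ eigenvalues. The minimization defining $\tau_k$ factors, so
$$\tau_k=\varepsilon_L\,\varepsilon_R\operatorname{tr}\Sigma .$$
If rank $k$ captures 90% of each factor, only 1% of the energy enters the memory term.

**Equal marginals.** Take the two covariances of Observation 1, both of which are padded. With enough memory, both have minimax regret $\Theta(k)$. For the first, Alg. 2 attains this with rank parameter $1$. For the second, any algorithm with at most $cnk/\log n$ bits has regret $\Omega(\sqrt{nk})$.

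**No marginal decay.** Let the gradients be $e_1e_i^\top$ and $e_ie_1^\top$ for $2\le i\le n$, each repeated equally often. Both $\operatorname{tr}L_T^{1/2}$ and $\operatorname{tr}R_T^{1/2}$ are $\Theta(\sqrt{nT})$, so every earlier bound in Table 1 is $\Omega(\sqrt{nT})$ at any sketch size. Here $\tau_1=0$ and $\Gamma\le\sqrt{2T}$. Alg. 2 with $k=1$ therefore has regret $O(\sqrt T)$.

## 6 Discussion

The shrinkage rule follows from the accounting. FD subtracts because its analysis tracks a trace. The quantity that the two coupled factors share is the increment of a log-determinant, so we divide. Division by $\alpha$ removes at least $\ell\log\alpha$ from the sketch, and costs at most $r\log\alpha$ against a competitor of rank $r$. It also resembles the exponential weighting used in [2], with the decay rate chosen by the sketch itself.

The results have limits. The two memory thresholds in Corollary 5 agree up to logarithmic factors only for bounded aspect ratio $m/n$. The lower bound requires padding, and it charges for any parameter-sized buffer other than the gradient sum. Each step of Alg. 2 solves a convex quadratic program over $\mathcal K$, whose workspace we do not count. The constants are not optimized, and we report no experiments.

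## 7 Conclusion

On the operator-norm ball, the cost of sublinear accumulators is determined by the gradient energy that escapes the left and right subspaces simultaneously. Coupling the two sketches achieves this cost online. It remains open whether the projection can be avoided, as in the one-sided method of [6], and whether there is an analogous characterization for tensors of higher order.

## A Proof details

**Notation.** For a projection $P$, write $\bar P=I-P$. We often use that, for $0\prec N\preceq N'$ and $Z\succeq0$,
$$\log\det(N'+Z)-\log\det N'\le\log\det(N+Z)-\log\det N. \tag{2}$$
This holds because the right side equals $\int_0^1\operatorname{tr}[(N+sZ)^{-1}Z]\,ds$. In particular, $Z\mapsto\log\det(I+Z)$ is subadditive on positive semidefinite matrices.

### A.1 Proof of Observation 1

Let $i$ range over $2,\dots,3k+1$. The first sequence consists of all $e_1e_i^\top$, all $e_ie_1^\top$, and $k^2$ copies of $e_1e_1^\top$. The second consists of all $e_ie_i^\top$ and $k^2+3k$ copies of $e_1e_1^\top$. In both, each marginal is $(k^2+3k)e_1e_1^\top+\sum_ie_ie_i^\top$. Hence $k\le\sqrt{\operatorname{tr}\Sigma}\le\Gamma\le\operatorname{tr}L_T^{1/2}\le5k$.

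Projecting out $e_1$ on both sides annihilates the first sequence. For the second,
$$\sum_i\|\bar Pe_i\|^2\|\bar Qe_i\|^2\ge\sum_i(1-P_{ii}-Q_{ii})\ge3k-2k. \qquad∎$$

### A.2 Proof of Lemma 2

For $A,B\succ0$ and $Y=A^{-1/2}GB^{-1/2}$, define $F(A,B;G)=\log\det(I+YY^\top)$. By Sylvester's identity,
$$F(A,B;G)=\log\frac{\det(A+GB^{-1}G^\top)}{\det A}=\log\frac{\det(B+G^\top A^{-1}G)}{\det B}.$$
So $F$ is nonincreasing in both $A$ and $B$. We need two further properties. Let $A^*\succeq A\succeq I$ and $B^*\succeq B\succeq I$.

First, apply (2) with $N=A+G(B^*)^{-1}G^\top$, $N'=A^*+G(B^*)^{-1}G^\top$ and $Z=G(B^{-1}-(B^*)^{-1})G^\top$. This gives
$$F(A^*,B;G)+F(A,B^*;G)\le F(A,B;G)+F(A^*,B^*;G). \tag{3}$$
Second, $(\sum_{i=1}^3Y_i)(\sum_{i=1}^3Y_i)^\top\preceq3\sum_iY_iY_i^\top$. Together with subadditivity and monotonicity, this gives
$$F(A^*,B^*;G'+G''+E)\le F(A^*,I;\sqrt3G')+F(I,B^*;\sqrt3G'')+3\|E\|_F^2. \tag{4}$$

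The potential measures the competitor's *future* mass relative to the sketch. Let $L'_{>t}=\sum_{s>t}G'_sG_s'^\top$, define $R''_{>t}$ likewise, and put
$$\Phi_t(A,B)=\log\frac{\det(A+3L'_{>t})}{\det A}+\log\frac{\det(B+3R''_{>t})}{\det B}\ \ge0 .$$

*Insertion.* Let $(A,B)$ be the state before round $t$. Set $A^*=A+3L'_{>t}$ and $B^*=B+3R''_{>t}$. Since $c_t=F(A,B;G_t)$, expanding the determinants gives
$$\begin{aligned}
\Phi_{t-1}(A,B)-\Phi_t(A^+,B^+)={}&2c_t-F(A^*,B;G_t)-F(A,B^*;G_t)\\
&+F(A^*,I;\sqrt3G'_t)+F(I,B^*;\sqrt3G''_t).
\end{aligned}$$
By (3) and then (4), this is at least $c_t-3\|E_t\|_F^2$.

*Shrinkage.* Let $\alpha_t=\lambda_\ell(A^+)\ge1$ and $\beta_t=\lambda_\ell(B^+)\ge1$. We have $(A')^{-1}\preceq\alpha_t(A^+)^{-1}$, and $L'_{>t}$ has rank at most $\ell/4$. The same holds on the right, so
$$\Phi_t(A',B')\le\Phi_t(A^+,B^+)+\tfrac\ell4(\log\alpha_t+\log\beta_t).$$
Shrinking divides the top $\ell$ eigenvalues by $\alpha_t$ and increases none. Thus $\log\det A'\le\log\det A+c_t-\ell\log\alpha_t$. This log-determinant starts at zero and stays nonnegative, so $\ell\sum_t\log\alpha_t\le\sum_tc_t$. Likewise $\ell\sum_t\log\beta_t\le\sum_tc_t$.

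Summing over $t$,
$$\sum_tc_t-3\sum_t\|E_t\|_F^2\le\Phi_0(I,I)+\tfrac12\sum_tc_t ,$$
which rearranges to the claim. ∎

### A.3 Proof details for Section 4.2

We first show that a single decomposition is nearly optimal for both $\Gamma$ and $\tau_k$.

**Lemma 6.** *There is a decomposition $G_t=G'_t+G''_t+E_t$ in which $L'$ and $R''$ have rank at most $2k$, $\|G'\|_{row}+\|G''\|_{col}\le2\Gamma$, and $\sum_t\|E_t\|_F^2\le\tau_k$.*

*Proof.* Let $G_t=G^r_t+G^c_t$ attain $\Gamma$, and let $P_0,Q_0$ attain $\tau_k$. Let $P$ project onto the span of the range of $P_0$ and the top $k$ eigenvectors of $\sum_tG^r_tG_t^{r\top}$. Define $Q$ in the same way from $Q_0$ and $\sum_tG_t^{c\top}G^c_t$. Set
$$G'_t=P(G^r_t+G^c_t\bar Q),\qquad G''_t=(G^c_t+\bar PG^r_t)Q,\qquad E_t=\bar PG_t\bar Q .$$
These sum to $G_t$, and the claims on the ranks and on $E_t$ are immediate.

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $(\sum_tG_t^{c\top}G^c_t)^{1/2}$. Then
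$$k\sum_{i>k}s_i^2\le\Big(\sum_{i\le k}s_i\Big)\Big(\sum_{i>k}s_i\Big)\le\tfrac14\|G^c\|_{col}^2 .$$
Since $P$ has rank at most $2k$, we get $\|PG^c\bar Q\|_{row}\le(2k\sum_{i>k}s_i^2)^{1/2}\le\|G^c\|_{col}$. Therefore $\|G'\|_{row}\le\Gamma$. Symmetrically, $\|G''\|_{col}\le\Gamma$. ∎

#### A.3.1 Proof of Theorem 3

Identify a pair $(\tilde L,\tilde R)$ of positive semidefinite matrices with the operator $H:X\mapsto\tilde LX+X\tilde R$, and put $|H|=\operatorname{tr}\tilde L+\operatorname{tr}\tilde R$. Then $\|X\|_H^2\le\|X\|_{op}^2|H|$. It follows that
$$\Psi(S,H)=\tfrac12|H|-\min_{X\in\mathcal K}\big\{\langle S,X\rangle+\tfrac12\|X\|_H^2\big\}$$
is nondecreasing in $\tilde L$ and $\tilde R$, and that $\Psi(S,H)\ge\|S\|_*$. Let $H_t$ be the pair $(\tilde L_t,\tilde R_t)$, with $H_0=(0,\theta_0I)$. Then $\Psi(0,H_0)=\frac12$.

Let $a_t$ be the value of $a$ after round $t$, and put $w_t=\sum_{j>a_t}\theta_jc_t^j$. Fix $t$. For $j>a_t$, let $\hat A_j,\hat B_j$ denote the nested sums before the round. Let $\hat A_j^+,\hat B_j^+$ denote them after insertion and before shrinkage. Define the positive semidefinite pair $\Delta=(\Delta^L,\Delta^R)$ by
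$$\Delta^L=\sum_{j>a_t}\theta_j\big(\hat A_j^{-1}-(\hat A_j^+)^{-1}\big),\qquad
\Delta^R=(\theta_{a_t}-\theta_{a_{t-1}})I+\sum_{j>a_t}\theta_j\big(\hat B_j^{-1}-(\hat B_j^+)^{-1}\big).$$
The two factors of $H^+=H_{t-1}+\Delta$ dominate
$$\sum_{j>a_t}\theta_j\big(I-(\hat A_j^+)^{-1}\big)\quad\text{and}\quad\theta_{a_t}I+\sum_{j>a_t}\theta_j\big(I-(\hat B_j^+)^{-1}\big). \tag{5}$$
Shrinkage only decreases the sketches, so these in turn dominate $\tilde L_t$ and $\tilde R_t$.

*One step.* By optimality of $X_t$, its objective at any $X\in\mathcal K$ exceeds the minimum by at least $\frac12\|X-X_t\|^2_{H_{t-1}}$. This is at least $\frac12\|X-X_t\|_{H^+}^2-2|\Delta|$. Hence
$$\Psi(S_t,H_t)\le\Psi(S_t,H^+)\le\Psi(S_{t-1},H_{t-1})-\langle G_t,X_t\rangle+\tfrac52|\Delta|+\tfrac12\|G_t\|^2_{(H^+)^{-1}}. \tag{6}$$

*The diameter term.* The function $N\mapsto\log\det N+\operatorname{tr}N^{-1}$ is nondecreasing on $N\succeq I$. Therefore
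$$\operatorname{tr}\big(\hat A_j^{-1}-(\hat A_j^+)^{-1}\big)\le\log\det\hat A_j^+-\log\det\hat A_j\le\sum_{i\ge j}c_t^i .$$
For the last inequality, replace the summands $A_i$ by $A_i^+$ one at a time and apply (2), noting that the current sum always dominates $A_i$. The same bound holds for $\hat B_j$. Since $\sum_{j\le i}\theta_j\le2\theta_i$,
$$|\Delta|\le n(\theta_{a_t}-\theta_{a_{t-1}})+4w_t. \tag{7}$$

*The gradient term.* Write $a=a_t$. Put $\Pi_j=(\hat A_j^+)^{-1}\otimes(\hat B_j^+)^{-1}$ for $a<j\le J$, together with $\Pi_a=0$ and $\Pi_{J+1}=I$. The sums are nested, so the operators $D_j=\Pi_{j+1}-\Pi_j$, $a\le j\le J$, are positive semidefinite and sum to $I$.

For $0\preceq U,V\preceq I$ we have $I-U\otimes V\preceq(I-U)\otimes I+I\otimes(I-V)$. Combined with $D_j\preceq I-\Pi_j$ and (5), this gives $\sum_j\theta_jD_j\preceq H^+$. So for every matrix $X$,
$$\langle G_t,X\rangle=\sum_{j=a}^J\langle G_t,D_jX\rangle\le\tfrac12\|X\|^2_{H^+}+\tfrac12\sum_{j=a}^J\theta_j^{-1}\langle G_t,\Pi_{j+1}G_t\rangle .$$
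For $a<j\le J$, concavity of $\log\det$ gives
$$\langle G_t,\Pi_jG_t\rangle\le\operatorname{tr}\big[(A_j^+)^{-1}G_tB_j^{-1}G_t^\top\big]=\theta_j^2\operatorname{tr}\big[(A_j^+)^{-1}(A_j^+-A_j)\big]\le\theta_j^2c_t^j .$$
Taking $X=(H^+)^{-1}G_t$, we obtain
$$\|G_t\|^2_{(H^+)^{-1}}\le2w_t+\|G_t\|_F^2/\theta_J. \tag{8}$$

*Summation.* We have $\operatorname{tr}\Sigma/\theta_J\le\sqrt{\operatorname{tr}\Sigma}\le\Gamma$. So (6), (7) and (8) yield
$$\mathrm{Regret}_T\le\tfrac52n\theta_{a_T}+11\sum_tw_t+\tfrac12\Gamma .$$
Take the decomposition of Lemma 6, and let $s_i^2$ range over the eigenvalues of both $L'$ and $R''$, so that $\sum_is_i\le2\Gamma$. Since $\ell/4=2k$, Lemma 2 applies to every prefix of the stream. At all times $C_j\le\kappa(\theta_j)$, where
$$\kappa(\theta)=2\sum_i\log(1+3s_i^2/\theta^2)+6\tau_k/\theta^2 .$$

Put $\Lambda=\sum_{j=1}^J\theta_j\min(n,\kappa(\theta_j))$. Whenever $j>a_t$, the counter $C_j$ is at most $n$ after round $t$, so $\sum_tw_t\le\Lambda$. If $a_T\ge1$, then $\kappa(\theta_{a_T})>n$, so $n\theta_{a_T}$ is one of the terms of $\Lambda$. Otherwise $n\theta_{a_T}=1$.

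Finally, $\kappa$ is nonincreasing and $\int_0^\infty\log(1+x^2/\theta^2)\,d\theta=\pi x$. Hence
$$\Lambda\le2\int_0^\infty\min(n,\kappa(\theta))\,d\theta\le8\sqrt3\pi\,\Gamma+4\sqrt{6n\tau_k}\le44\,\Gamma+10\sqrt{n\tau_k}.$$
The regret is at most $13.5\Lambda+\Gamma/2+5/2$, which gives the stated bound. Each of the $J$ sketches takes $O((m+n)k)$ numbers.

*Finite precision.* After each shrinkage, write $A=I+UU^\top$ and round $U$ so that $A$ moves by at most $\eta=(mT)^{-10}$ in operator norm. Do the same for $B$. This preserves $A,B\succeq I$ and the rank bounds. All sketches have norm $O(n^2T)$, so $O(\log(mT))$ bits per entry suffice.

Each rounding changes each log-determinant in Sec. A.2 by at most $m\eta$. So $\kappa$ increases by $O(Tm\eta)$, and $\Lambda$ increases by $O(T^{3/2}m\eta)$. Each $\hat A_j^{-1}$ and $\hat B_j^{-1}$ moves by at most $J\eta$, which adds $O(m\sqrt TJ\eta)$ to (6). These errors total $O(1)$.

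Keep the counters with cumulative error at most $\frac12$. This replaces the threshold $n$ by a value in $[n/2,2n]$ and costs a constant factor. The state then has $O(mk\log^2(mT))$ bits. ∎

### A.4 Proof details for Section 4.3

For a matrix $W$ with singular values $\sigma_i$, let
$$\phi(W)=\sum_i\min(\sigma_i^2,1),\qquad\nu(W)=\#\{i:\sigma_i>1\}.$$
Both are at most $\|W\|_*$. The first lemma shows that the joint tail appears in the spectrum of a random signed sum.

**Lemma 7.** *For any finite sequence of matrices with joint tail $\tau_k$, we have $\mathbb E\,\phi(\sum_t\epsilon_tG_t)\ge\frac13\min(k,\tau_k)$.*

*Proof.* Minimize
$$\log\det A+\log\det B+\sum_t\operatorname{tr}(A^{-1}G_tB^{-1}G_t^\top)$$
over $A\succeq I$ and $B\succeq I$. A minimizer exists because sublevel sets are compact.

Put $N=\sum_tG_tB^{-1}G_t^\top$. As a function of $X=A^{-1}\preceq I$, the objective is $-\log\det X+\operatorname{tr}XN$ plus a constant. This is strictly convex, and its minimizer is $X=\max(N,I)^{-1}$. Indeed, the gradient there is $-(I-N)_+$, and $X$ acts as the identity on the range of that matrix.

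Let $Y_t=A^{-1/2}G_tB^{-1/2}$ and $\mu=\sum_t\|Y_t\|_F^2$. Then $\sum_tY_tY_t^\top=\min(N,I)\preceq I$, and $\mu\ge\operatorname{rank}(A-I)$. Symmetrically, $\sum_tY_t^\top Y_t\preceq I$ and $\mu\ge\operatorname{rank}(B-I)$.

If either rank exceeds $k$, then $\mu\ge k$. Otherwise, let $P,Q$ project onto the ranges of $A-I$ and $B-I$. Then $\bar PY_t\bar Q=\bar PG_t\bar Q$, so $\mu\ge\tau_k$. In both cases $\mu\ge\min(k,\tau_k)$.

Let $Y=\sum_t\epsilon_tY_t$. Expand the fourth moment over the three pairings, which overcount only nonnegative diagonal terms:
$$\mathbb E\operatorname{tr}(YY^\top)^2\le\operatorname{tr}\Big(\sum_tY_tY_t^\top\Big)^2+\operatorname{tr}\Big(\sum_tY_t^\top Y_t\Big)^2+\sum_{s,t}\operatorname{tr}(Y_sY_t^\top)^2\le3\mu .$$
The last sum was bounded by $\sum_{s,t}\|Y_sY_t^\top\|_F^2=\operatorname{tr}(\sum_tY_t^\top Y_t)^2$. Since $\min(x,1)\ge\frac23x-\frac19x^2$ for $x\ge0$, we get $\mathbb E\phi(Y)\ge\mu/3$. Multiplication by the contractions $A^{-1/2}$ and $B^{-1/2}$ increases no singular value, so $\phi(\sum_t\epsilon_tG_t)\ge\phi(Y)$. ∎

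The second lemma shows that $\phi$ is almost additive while there are few large singular values. Let $\mathrm{cl}(W)$ be $W$ with its singular values clipped at $1$, and let $Z^\circ=2\,\mathrm{cl}(Z/2)$. Both maps are odd.

**Lemma 8.** *For all matrices $W,Z$ of the same shape,*
$$\phi(W+Z)\ge\phi(W)+\phi(Z)+2\langle\mathrm{cl}(W),Z^\circ\rangle-48\big(\nu(W)+\nu(W+Z)\big).$$

*Proof.* Let $r=\nu(W)+\nu(W+Z)$. The matrix $Z$ differs by rank at most $r$ from $\mathrm{cl}(W+Z)-\mathrm{cl}(W)$, whose operator norm is at most $2$. So at most $r$ singular values of $Z$ exceed $2$, and $Z-Z^\circ$ has rank at most $r$.

Thus $E=\mathrm{cl}(W+Z)-\mathrm{cl}(W)-Z^\circ$ has rank at most $2r$ and operator norm at most $4$, which gives $\|E\|_*\le8r$. Also $\|\mathrm{cl}(W)+Z^\circ\|_{op}\le3$. Therefore
$$\phi(W+Z)=\|\mathrm{cl}(W)+Z^\circ+E\|_F^2\ge\|\mathrm{cl}(W)+Z^\circ\|_F^2-48r .$$
Expand the square and use $\|Z^\circ\|_F^2\ge\phi(Z)$. ∎

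The third lemma is a standard maximal inequality.

**Lemma 9.** *Let $\mathcal O$ be a Haar-distributed $d\times d$ orthogonal matrix. For any $2^M$ fixed matrices with $\|Z_i\|_F\le z$, we have $\mathbb E\max_i\operatorname{tr}(\mathcal OZ_i)\le z\sqrt{6M\log2/d}$.*

*Proof.* A standard Gaussian matrix has polar decomposition $g=\mathcal O|g|$ with independent factors, and $\mathbb E|g|=\gamma I$ for a scalar $\gamma$. By Hölder's inequality,
$$d\gamma=\mathbb E\|g\|_*\ge\frac{(\mathbb E\|g\|_F^2)^{3/2}}{(\mathbb E\operatorname{tr}(g^\top g)^2)^{1/2}}=\frac{d^2}{\sqrt{2d+1}} .$$
So $\gamma^2\ge d/3$. Jensen's inequality gives $\mathbb Ee^{\lambda\operatorname{tr}(\mathcal OZ_i)}\le\mathbb Ee^{\lambda\operatorname{tr}(gZ_i)/\gamma}\le e^{3\lambda^2z^2/(2d)}$. The expected maximum is therefore at most $M\log2/\lambda+3\lambda z^2/(2d)$. Optimize over $\lambda>0$. ∎

#### A.4.1 Proof of Theorem 4

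Playing $\epsilon_tG_t$, followed by zeros, gives the bound $\Gamma/\sqrt3$ by (1). For the other bound we may assume $\tau_k>0$. We construct a distribution on $\mathcal G(\Sigma)$ that is hard for all $M$-bit algorithms. Set
$$p=\lfloor n/3\rfloor,\quad h=\lceil\log_2n\rceil,\quad q=\Big\lceil\frac k{576h}\Big\rceil,\quad N=\lceil n/k\rceil,\quad K=10n^2T .$$
Then $n\le Nk\le2n$, and the hypothesis on $M$ gives $M\le2^{-14}nq$. Measure all gradients in units of $\delta=\sqrt{\tau_k/(Nk)}$, so that $\tau_k=Nk$. Regret scales linearly under this change of units.

*Construction.* We define a random path $Y_0=0,Y_1,\dots$. The learner receives the gradients $O(Y_t-Y_{t-1})O'^\top$, where $O,O'$ are Haar orthogonal, independent of each other and of the path.

Between stages, $Y$ is the direct sum of an *active* matrix $W$ in the top-left block and a *parked* diagonal matrix on $p$ further rows and columns. For $b=1,\dots,N$, stage $b$ proceeds as follows.

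1. For $T$ rounds, add $N^{-1/2}\epsilon_{b,t}G_t$ with fresh signs. Call the total $Z_b$.
2. If $\|Y\|_*>p$, stop. All later gradients are zero.
3. Otherwise, as long as $W$ has $q$ singular values in a common band $(2^i,2^{i+1}]$ with $0\le i<h$, park them.

To park a group, write its part of the singular value decomposition as $UDV^\top$. Let $E,E'$ each consist of $q$ unused coordinate vectors of the parked block. Replace $U$ by $U(\alpha)=U\cos\alpha+E\sin\alpha$, moving $\alpha$ from $0$ to $\pi/2$ in $K$ equal steps. Then move $V$ to $E'$ in the same way.

Parking leaves the singular values of $Y$ unchanged. It happens only when $\|Y\|_*\le p$, and parked values exceed $1$, so the $p$ coordinates suffice. The rank of $Y$ is always at most $2p$. After step 3,
$$\nu(W)\le(q-1)h\le k/576. \tag{9}$$

*The sequence lies in $\mathcal G(\Sigma)$.* Pad each step 3 with zero gradients to exactly $2Kp$ rounds. The length is then at most $N(T+2Kp)\le8n^4T$, and we pad to that length. The rounds of step 1 contribute covariance at most $(O\otimes O')\Sigma(O\otimes O')^\top$.

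Let $\eta=\pi/(2K)$. Each parking increment has Frobenius norm at most $\eta\|D\|_F$, and $\sum\|D\|_F^2\le p^2$ over all groups. Since $\delta^2\le T/n$, the parking rounds have total energy at most $2K\eta^2p^2\delta^2\le nT/K\le1/n$ in the original units. In particular, all gradients have norm at most $1$.

*The learner gains little.* In step 1 the expected loss is zero, because each sign is fresh. In a left rotation, the increment of $Y$ is
$$\sin\eta\;U^\perp DV^\top-(1-\cos\eta)\,U(\alpha)DV^\top,\qquad U^\perp=-U\sin\alpha+E\cos\alpha .$$
The second term lowers the learner's loss by at most $\frac12\eta^2\operatorname{tr}D$.

For the first term, observe that the columns of $U^\perp$ are orthogonal to the column space of $Y_{t-1}$. Condition on all signs, on $\omega$, on $O'$, and on the restriction of $O$ to that column space. This fixes $S_{t-1}$, so $X_t$ is one of at most $2^M$ fixed elements of $\mathcal K$. On the orthogonal complement, which has dimension $d\ge n/3$, the map $O$ is still a uniformly random isometry onto a fixed subspace.

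For each candidate $X$, the gain $-\langle X,OU^\perp DV^\top O'^\top\rangle$ thus has the form $\operatorname{tr}(\mathcal OZ)$ with $\|Z\|_F\le\|D\|_F$. The entries of $D$ lie in one band, so $\|D\|_F\le2\operatorname{tr}D/\sqrt q$. By Lemma 9, the expected gain from the first term is at most
$$4\eta\|D\|_F\sqrt{M/n}\le8\eta\sqrt{M/(nq)}\operatorname{tr}D\le\tfrac{\eta}{16}\operatorname{tr}D .$$

Right rotations are symmetric. Over the $2K$ rounds spent on one group, the expected gain is at most $\big(\frac\pi{16}+\frac{\pi^2}{4K}\big)\operatorname{tr}D\le\frac12\operatorname{tr}D$. The traces of all parked groups sum to at most $\|Y_{\rm end}\|_*$. Hence
$$\mathbb E\,\mathrm{Regret}\ge\tfrac12\,\mathbb E\|Y_{\rm end}\|_*. \tag{10}$$

*The comparator gains much.* Let $b^*$ be the number of stages begun. Let $W_b$ be the active matrix at the end of stage $b$, with $W_0=0$, and let $u_b$ be the number of singular values parked in that stage. Then
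$$\phi(W_{b-1}+Z_b)=\phi(W_b)+u_b,\qquad\nu(W_{b-1}+Z_b)=\nu(W_b)+u_b .$$
Sum Lemma 8 over $b\le b^*$, using (9) for $W_0,\dots,W_{b^*-1}$:
$$\phi(W_{b^*})+48\nu(W_{b^*})+49\sum_bu_b\ \ge\ \sum_{b\le b^*}\Big(\phi(Z_b)+2\langle\mathrm{cl}(W_{b-1}),Z_b^\circ\rangle-\frac k6\Big).$$
The left side is at most $49\|Y_{\rm end}\|_*$.

The event $\{b\le b^*\}$ and the matrix $W_{b-1}$ depend only on earlier stages. The matrix $Z_b$ is symmetrically distributed and independent of those stages, so the inner products have mean zero. The sequence $N^{-1/2}G_t$ has joint tail $k$, so Lemma 7 gives $\mathbb E\phi(Z_b)\ge k/3$. Therefore
$$49\,\mathbb E\|Y_{\rm end}\|_*\ge\tfrac k6\,\mathbb Eb^* .$$

If $\Pr[b^*=N]\ge\frac12$, this gives $\mathbb E\|Y_{\rm end}\|_*\ge Nk/588\ge n/588$. Otherwise the process stops in step 2 with probability at least $\frac12$, and $\mathbb E\|Y_{\rm end}\|_*\ge p/2\ge n/10$.

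By (10), the expected regret is at least $n/1176$. In our units $\sqrt{n\tau_k}\le\sqrt2\,n$, so this is at least $\sqrt{n\tau_k}/1700$. ∎

### A.5 Proof of Corollary 5

The lower bound is Theorem 4. For the upper bound we check that $\Gamma$ and $\tau_k$ are controlled throughout $\mathcal G(\Sigma)$. We use the identities
$$\operatorname{tr}N^{1/2}=\inf_{A\succ0}\tfrac12(\operatorname{tr}A+\operatorname{tr}A^{-1}N),\qquad\min_{g=g'+g''}\|g'\|^2_{H_1^{-1}}+\|g''\|^2_{H_2^{-1}}=\|g\|^2_{(H_1+H_2)^{-1}} .$$
Together they give
$$\Gamma=\inf_{A,B\succ0}\tfrac12\Big(\operatorname{tr}A+\operatorname{tr}B+\big\langle\Sigma,(A\otimes I+I\otimes B)^{-1}\big\rangle\Big).$$
So $\Gamma$, like $\tau_k$, is a monotone function of $\Sigma$ that is invariant under conjugation by $O\otimes O'$. Replacing $B$ by $B+I/n$ shows that adding $\Xi$ increases $\Gamma$ by at most $1$. It increases $\tau_k$ by at most $1/n$, and hence $\sqrt{n\tau_k}$ by at most $1$. Now apply Theorem 3 with horizon $8n^4T$. ∎
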